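# A STRONGLY CONVERGENT PROXIMAL-LIKE SUBGRADIENT METHOD FOR RELAXED MONOTONE MULTI-VALUED VARIATIONAL INEQUALITIES WITHOUT LIPSCHITZ CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit algorithm for multi-valued mixed variational inequalities in a real Hilbert space. The cost operator is assumed to be relaxed monotone, upper hemicontinuous and bounded on bounded sets, with nonempty closed convex values. It need not be monotone, continuous or compact-valued. Suppose that the feasible set is bounded, or that a coercivity condition holds which every solvable monotone problem satisfies. Then the iterates and the averaged operator values converge in norm to a solution pair. Each step uses one proximal point and one new value of the operator, and no constant of the problem has to be known. We also prove a dimension-free polynomial rate for a gap function.

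*2020 Mathematics Subject Classification:* 65K15, 47J20, 47H04, 90C33.

*Keywords:* Multi-valued variational inequalities, relaxed monotonicity, proximal method, strong convergence, variational principle.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subseteq\mathcal H$ a nonempty closed convex set, and $F:\mathcal H\to2^{\mathcal H}$ a mapping with nonempty values. Let $g:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and put $g=+\infty$ outside $C$. We study the following problem: Find $x^*\in \operatorname{dom}g$ and $u^*\in F(x^*)$ such that

$$\langle u^*,x-x^*\rangle+g(x)-g(x^*)\ge0,\quad\forall x\in C.\tag{1.1}$$

Equivalently, $u^*\in F(x^*)$ and $-u^*\in\partial g(x^*)$. We call $(x^*,u^*)$ a *solution pair* and write $\Omega$ for the set of such points $x^*$. The function $g$ is accessed through

$$prox_{\lambda g}(y)=\operatorname{argmin}\Big\{\lambda g(x)+\tfrac12\|x-y\|^2:x\in C\Big\}.$$

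For $\mathcal H=\mathbb R^s$, Anh, Thach and Kim [1] considered the iteration

$$\begin{cases}y^k=prox_{\lambda_kg}(x^k-\lambda_ku^k),& u^k\in F(x^k),\\ d^k=x^k-y^k-\lambda_k(u^k-v^k),& v^k\in F(y^k),\\ x^{k+1}=x^k-\gamma_k\langle x^k-y^k,d^k\rangle\, d^k/\|d^k\|^2.\end{cases}\tag{1.2}$$

Their main result [1, Theorem 3.6] asserts that $(x^k,u^k)$ and $(y^k,v^k)$ converge to a solution pair if $F$ is monotone and Lipschitz continuous in the Hausdorff distance. Solvability is assumed tacitly. The printed condition $\sum\lambda_k<\infty$ must be replaced, for instance by $\inf\lambda_k>0$. Indeed, for $F(x)=x$, $C=\mathbb R$, $g=0$ and $\gamma_k=1$, one gets $x^{k+1}=(1-\lambda_k)x^k$.

There is a more basic restriction. The two assumptions on $F$ together force it to be single-valued (Lemma 2.1). A multi-valued theorem must therefore weaken at least one of them. The related literature follows three lines.

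The first line keeps monotonicity. For single-valued, locally Lipschitz operators, stepsizes that need no Lipschitz constant were given by Malitsky [16], and recently by Shen and Kılınç-Karzan [19] and by Ou, Themelis and Latafat [17]. For discontinuous monotone operators, strong convergence of explicit regularized iterations goes back to Bakushinskii and Polyak [2] and Bruck [8].

The second line replaces monotonicity by the existence of a *Minty solution*; see Burachik and Díaz Millán [9] and Soleymani, Farina and Jaillet [20]. For $g=0$ on $C$, this is a point $\bar x\in C$ with $\langle u,x-\bar x\rangle\ge0$ for all $x\in C$ and all $u\in F(x)$.

The third line is the closest to this paper. We call $F$ *relaxed monotone* if

$$\forall x,y\in\mathcal H\ \ \forall u\in F(x)\ \ \exists v\in F(y):\quad\langle v-u,y-x\rangle\ge0.\tag{1.3}$$

This is Donchev's relaxed one-sided Lipschitz condition for $-F$, with constant zero; see [11]. Beyn and Rieger [4] and Rieger and Weth [18] studied the inclusion $0\in F(x)$ when (1.3) holds with $\mu\|y-x\|^2$, $\mu>0$, on the right. The linear convergence result [18, Proposition 16] assumes in addition a Lipschitz constant $L<2\mu$.

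Here we weaken monotonicity to (1.3) and drop Lipschitz continuity at the same time. Our assumptions are as follows.

- **(A1)** $F$ has nonempty closed convex values, is bounded on bounded sets, and is upper hemicontinuous.
- **(A2)** $F$ is relaxed monotone.
- **(A3)** Either (a) $\operatorname{dom}g$ is bounded, or (b) there are $x^\circ\in C$, $b^\circ\in\partial g(x^\circ)$ and $R\ge0$ such that $\langle u+b^\circ,x-x^\circ\rangle\ge0$ whenever $x\in\mathcal H$, $\|x-x^\circ\|>R$ and $u\in F(x)$.

In $\mathbb R^s$, (A1) says only that $F$ is upper semicontinuous with nonempty compact convex values. If $F$ is monotone and $(x^*,u^*)$ is a solution pair, then (A3)(b) holds with $x^\circ=x^*$, $b^\circ=-u^*$ and $R=0$.

Under (A1)–(A3), we construct an explicit algorithm whose iterates and averaged operator values converge in norm to a solution pair (Theorem 3.7). The existence of a solution is part of the conclusion. No Minty solution, positive modulus $\mu$ or norm compactness is assumed, and any $v$ satisfying (1.3) may be selected. To our knowledge, no convergent explicit method was known for this class.

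Two devices are combined. First, we keep a table of points of the graph of $F$ and move one entry per step, so that a potential increases although each new value is compared with only one old value. Second, we move the anchor of the iteration by an online version of the construction in the Borwein–Preiss variational principle [6]. This takes the place of Fejér monotonicity.

Several other ingredients are borrowed. Anchoring is due to Halpern [14], and the leading part of our potential is of the type used by Diakonikolas [10] and Yoon and Ryu [21]. Averaging values at nearby points follows Goldstein [13], and tables of stored values appear in incremental gradient methods [5]. The primal-dual formulation is the standard one; see [7].

Section 2 contains definitions and examples. Section 3 presents the algorithm and proves its convergence. Section 4 bounds a gap function by $O(N^{-1/(6+3\nu)})$ after $N$ steps, under the same assumptions, where $\nu\in(0,1]$ is chosen by the user.

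## 2. Preliminaries

We write $Pr_D$ for the metric projection onto a nonempty closed convex set $D$, and $\rho$ for the Hausdorff distance. The mapping $F$ is called

(i) *monotone*, if $\langle v-u,y-x\rangle\ge0$ for all $x,y\in\mathcal H$, $u\in F(x)$ and $v\in F(y)$;

(ii) *Lipschitz continuous*, if $\rho(F(x),F(y))\le L\|x-y\|$ for some $L$ and all $x,y\in\mathcal H$;

(iii) *upper hemicontinuous*, if for every $\ell\in\mathcal H$ the function
$$x\mapsto\sigma(x,\ell):=\sup\{\langle u,\ell\rangle:u\in F(x)\}$$
is upper semicontinuous in the norm topology.

We use the following standard facts [3]. The operator $\partial g$ is monotone and has a closed graph, and $y=prox_{\lambda g}(r)$ if and only if $r-y\in\lambda\partial g(y)$. For a convex combination $a=\sum_i\mu_i\xi_i$ in a Hilbert space,

$$\sum_i\mu_i\|\xi-\xi_i\|^2=\|\xi-a\|^2+\sum_i\mu_i\|\xi_i-a\|^2.\tag{2.1}$$

The next observation is known; compare Kenderov [15].

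**Lemma 2.1.** *A monotone and Lipschitz continuous mapping $F:\mathcal H\to2^{\mathcal H}$ with nonempty values is single-valued.*

*Proof.* Let $u,u'\in F(x)$, $d=u'-u\ne0$ and $\tau>0$. There is $v\in F(x+\tau d)$ with $\|v-u\|\le(L+1)\tau\|d\|$. Monotonicity gives
$$0\le\langle v-u',d\rangle\le((L+1)\tau-1)\|d\|^2,$$
which is false for small $\tau$. □

**Example 2.2.** Let $F_1,\dots,F_n$ be maximal monotone operators with domain $\mathcal H$ that are bounded on bounded sets. Their graphs are sequentially closed in the norm-times-weak topology, so each satisfies (A1). Put
$$F(x)=\operatorname{conv}\big(F_1(x)\cup\dots\cup F_n(x)\big).$$
Its values are weakly compact and its support function is the maximum of those of the $F_i$, so (A1) holds. For $u=\sum\alpha_iu_i$ with $u_i\in F_i(x)$, every $v=\sum\alpha_iv_i$ with $v_i\in F_i(y)$ satisfies (1.3).

For instance, the subdifferentials of $|x-1|$ and $|x+1|$ on $\mathbb R$ give
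$$F(x)=[-1,1]\ \text{ if }|x|\le1,\qquad F(x)=\{\operatorname{sign}x\}\ \text{ if }|x|>1.$$
With $C=\mathbb R$ and $g=0$, assumptions (A1)–(A3) hold. This operator is neither continuous nor monotone, and there is no Minty solution.

Our algorithm does not assume that $F$ has such a representation.

**Lemma 2.3.** ([12]) *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. Let $\phi:X\times Y\to\mathbb R$ be concave and upper semicontinuous in the first variable and convex in the second. Then $\max_X\inf_Y\phi=\inf_Y\max_X\phi$.*

## 3. Proximal-like subgradient algorithm with moving anchors

From now on, (A1)–(A3) hold and $\nu\in(0,1]$ is fixed. The algorithm works with $F/M$ and $g/M$, where the scale $M\ge1$ is doubled whenever it proves too small.

A *state* $S$ consists of

- a level $t\ge8$, which determines $\Gamma=t^{2+\nu}$ and the least power of two $m\ge\Gamma^2$;
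- a point $z=(x,\zeta)\in\mathcal H\times\mathcal H$ and a point $y$ with $M\zeta\in\partial g(y)$;
- a table $(x_j,u_j)_{j=1}^m$ with $Mu_j\in F(x_j)$ and $\|u_j\|\le1$.

With a state we associate

$$u=\frac1m\sum_ju_j,\qquad w=(u+\zeta,\ y-x),$$
$$V=\frac1m\sum_j\|x_j-x\|^2,\qquad K=\frac1m\sum_j\langle u_j,x_j-x\rangle.$$

If $w=0$ and $V=0$, then $(x,Mu)$ is a solution pair. Since $|K|\le\sqrt V$, we have

$$4t|K|\le\tfrac12\Gamma V+8t^{-\nu}.\tag{3.1}$$

We also put

$$\xi(S)=z+2tw,\qquad f(S)=2t^2\|w\|^2-4tK-\Gamma V-\frac{80}{\nu}t^{-\nu}.$$

For an *anchor* $a\in\mathcal H\times\mathcal H$, let $e=z-a+tw$ and define the potential

$$W_a(S):=f(S)-\|\xi(S)-a\|^2=\|z-a\|^2-2\|e\|^2-4tK-\Gamma V-\frac{80}{\nu}t^{-\nu}.\tag{3.2}$$

The **basic step** with anchor $a$ turns $S$ into a new state $S^+$ as follows.

**(B1)** Set
$$h=\frac1{8m\Gamma},\quad t^+=(1+h)t,\quad\Gamma^+=(t^+)^{2+\nu},\quad\beta=\frac{2h}{1+2h},$$
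$$\eta=m\beta,\quad\lambda=\beta t^+,\quad\gamma=\lambda+\frac1\lambda.$$

**(B2)** With $(r_1,r_2)=(1-\beta)z+\beta a-\lambda(u,0)$, compute
$$y^+=prox_{(\gamma/M)g}\Big(r_1+\frac{r_2}\lambda\Big),\quad\zeta^+=\frac1\gamma\Big(r_1+\frac{r_2}\lambda-y^+\Big),\quad x^+=r_1-\lambda\zeta^+.$$

**(B3)** Put $p=x+(x^+-x)/\beta$ and $x_i'=(1-\eta)x_i+\eta p$ for $1\le i\le m$. Let $K_i$ and $V_i$ be the values of $K$ and $V$ after replacing $x$ by $x^+$ and the single point $x_i$ by $x_i'$, with all $u_j$ unchanged. Choose $i$ minimizing $4t^+K_i+\Gamma^+V_i$.

**(B4)** Choose any $v\in M^{-1}F(x_i')$ with $\langle v-u_i,x_i'-x_i\rangle\ge0$. If $\|v\|>1$, the step *fails*. Otherwise replace $(x_i,u_i)$ by $(x_i',v)$. If $m<(\Gamma^+)^2$, duplicate every entry of the table.

**Algorithm 3.1.** Take any $x^{-1}\in\mathcal H$. Set $x^0=prox_g(x^{-1})$ and $b^0=x^{-1}-x^0$. Choose $v^0\in F(x^0)$ and put $M=\max\{1,\|b^0\|,\|v^0\|\}$.

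**Step 0.** Let $S^0$ have level $t_0=8$, points $z^0=(x^0,b^0/M)$ and $y^0=x^0$, and all table entries equal to $(x^0,v^0/M)$. Set $k=0$.

**Step 1.** Write $\xi^j=\xi(S^j)$ and $\Psi_0(S)=f(S)-\frac34\|\xi(S)-z^0\|^2$. For $n=1,\dots,k+1$, let $j_n$ be the least $j\in\{0,\dots,k\}$ such that
$$\Psi_{n-1}(S^j)\ge\max_{0\le l\le k}\Psi_{n-1}(S^l)-4^{-n},$$
and define $\Psi_n(S)=\Psi_{n-1}(S)-2^{-n-2}\|\xi(S)-\xi^{j_n}\|^2$. Set
$$a^k=\frac34z^0+\sum_{n=1}^{k+1}2^{-n-2}\xi^{j_n}+2^{-k-3}\xi^{j_{k+1}}.$$

**Step 2.** Starting from $S^{j_{k+1}}$, repeat the basic step with anchor $a^k$ until
$$t\ge2t_k\quad\text{and}\quad\|z-a^k+tw\|\le\frac1{k+1}.$$
Call the resulting state $S^{k+1}$, increase $k$ by one and go to Step 1. If a basic step fails, double $M$, discard all states and go to Step 0.

The work done with one value of $M$ is a *run*. Steps 1 and 2 with a given $k$ form *stage $k$*. The quantities belonging to $S^k$ are written $t_k,z^k,x^k,\zeta^k,y^k,u^k,w^k$. The indices $j_n$ and the functions $\Psi_n$, $n\ge1$, depend on $k$.

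**Remark 3.2.** (i) The element $v$ in (B4) exists by (A2). Any maximizer of $\langle\cdot,x_i'-x_i\rangle$ on $M^{-1}F(x_i')$ will do. If $F$ is monotone, every element of this set will do.

(ii) Duplicating the table does not change $u$, $K$ or $V$. The weights in the definition of $a^k$ add up to one.

(iii) We have $\Gamma\ge64$, $h<10^{-6}$ and $0<\eta\le1/(4\Gamma)$. Since $m<2\Gamma^2$, every successful basic step satisfies

$$(\Gamma^+)^3\ge(1+6h)\Gamma^3\ge\Gamma^3+\tfrac38.\tag{3.3}$$

**Lemma 3.3.** *In every basic step, $\|x-p\|\le\|z-a+t^+w\|$. If the step does not fail, then $S^+$ is a state and*
$$W_a(S^+)\ge W_a(S)+h\|e\|^2.$$

*Proof.* We treat (B2), (B3) and (B4) in turn.

*The proximal step.* By (B2), $M\zeta^+\in\partial g(y^+)$, so a successful step produces a state. Put $\tilde w=(u+\zeta^+,y^+-x^+)$. Substitution in (B2) shows that
$$z^+=(1-\beta)z+\beta a-\lambda\tilde w.$$
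With $q=z^+-a+t^+\tilde w$, this can be written as

$$z^+-z=-2hq,\qquad(1+2h)q=z-a+t^+\tilde w.\tag{3.4}$$

If $q_1$ denotes the first component of $q$, then

$$x-p=(1+2h)q_1,\qquad x^+-p=q_1.\tag{3.5}$$

The monotonicity of $\partial g$ gives
$$\langle\tilde w-w,z^+-z\rangle=\langle\zeta^+-\zeta,y^+-y\rangle\ge0.$$
Hence $\langle\tilde w-w,q\rangle\le0$, and (3.4) yields

$$(1+2h)\|q\|^2\le\langle z-a+t^+w,q\rangle=(1+h)\langle e,q\rangle-h\langle z-a,q\rangle.\tag{3.6}$$

The first assertion follows from (3.5) and (3.6). By (3.4) and (3.6),
$$\begin{aligned}\|z^+-a\|^2-\|z-a\|^2&=-4h\langle z-a,q\rangle+4h^2\|q\|^2\\&\ge4(1+h)^2\|q\|^2-4(1+h)\langle e,q\rangle.\end{aligned}$$
Completing the square, we obtain

$$\|z^+-a\|^2-2\|q\|^2\ge\|z-a\|^2-2\|e\|^2+4h\|q\|^2+2\|e-(1+h)q\|^2.\tag{3.7}$$

*The choice of the entry.* We have $x^+=(1-\beta)x+\beta p$. If entry $i$ is moved, the position of entry $j$ relative to $x^+$ becomes
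$$(1-\beta)(x_j-x)+(\beta-\eta\delta_{ij})(x_j-p),$$
where $\delta_{ij}$ is the Kronecker symbol. For fixed $j$, the numbers $\beta-\eta\delta_{ij}$, $1\le i\le m$, have mean zero and mean square $\beta\eta-\beta^2$. Therefore, using (3.5),
$$\frac1m\sum_iK_i=(1-\beta)K,\qquad\frac1m\sum_iV_i\le(1-\beta)^2V+2\beta\eta\big(V+(1+2h)^2\|q\|^2\big).$$
Now $1-\beta=1/(1+2h)$, $2\beta\eta\le h/\Gamma$ and $\Gamma^+\le(1+h)^3\Gamma$. By Remark 3.2(iii),
$$\frac{\Gamma^+}m\sum_iV_i\le(1-0.9h)\Gamma V+2hV+2h\|q\|^2\le\Big(1-\frac h2\Big)\Gamma V+2h\|q\|^2.$$
By (3.1),
$$\frac{4t^+}m\sum_iK_i=4t\,\frac{1+h}{1+2h}K\le4tK+4ht|K|\le4tK+\frac h2\Gamma V+8ht^{-\nu}.$$
A minimum does not exceed a mean. Hence the index chosen in (B3) satisfies

$$4t^+K_i+\Gamma^+V_i\le4tK+\Gamma V+2h\|q\|^2+8ht^{-\nu}.\tag{3.8}$$

*The new value.* In the new state,
$$e^+=q+\frac{t^+}m(v-u_i,0),\qquad K^+=K_i+\frac1m\langle v-u_i,x_i'-x^+\rangle,\qquad V^+=V_i.$$
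Since $q_1=x^+-p$, it follows that
$$2\|e^+\|^2+4t^+K^+=2\|q\|^2+4t^+K_i+\frac{4t^+}m\langle v-u_i,x_i'-p\rangle+\frac{2(t^+)^2}{m^2}\|v-u_i\|^2.$$
Here $x_i'-p=-\frac{1-\eta}\eta(x_i'-x_i)$, so the inner product is nonpositive by (B4). Also $\|v-u_i\|\le2$ and $m^{-2}\le8h/\Gamma$. Thus

$$2\|e^+\|^2+4t^+K^+\le2\|q\|^2+4t^+K_i+65ht^{-\nu}.\tag{3.9}$$

Finally,
$$\frac{80}\nu\big(t^{-\nu}-(t^+)^{-\nu}\big)=80t^{-\nu}\int_1^{1+h}\tau^{-1-\nu}\,d\tau\ge73ht^{-\nu}.$$
Combining this with (3.2) and (3.7)–(3.9), we get
$$W_a(S^+)-W_a(S)\ge2h\|q\|^2+2\|e-(1+h)q\|^2.$$
By the Cauchy–Schwarz inequality, $\|e\|^2$ is at most $\frac{(1+h)^2}{2h}+\frac12$ times the right-hand side. This factor does not exceed $1/h$. □

**Lemma 3.4.** *Let $S$ be any state met in Step 2 of stage $k$. Then, for $0\le n\le k$,*

$$2^{-n-3}\|\xi(S)-\xi^{j_{n+1}}\|^2\le\Psi_n(S)-\max_{0\le l\le k}\Psi_n(S^l)+4^{-n}.\tag{3.10}$$

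*Proof.* Let $P_n=\max_{l\le k}\Psi_n(S^l)$. For $n\ge1$,
$$P_n\ge\Psi_n(S^{j_n})=\Psi_{n-1}(S^{j_n})\ge P_{n-1}-4^{-n}.$$
By (2.1), the function
$$\Psi_*(S)=\Psi_{k+1}(S)-2^{-k-3}\|\xi(S)-\xi^{j_{k+1}}\|^2$$
differs from $W_{a^k}(S)$ by a constant. By Lemma 3.3, it does not decrease during Step 2. Consequently,
$$\Psi_{n+1}(S)\ge\Psi_*(S)\ge\Psi_*(S^{j_{k+1}})=\Psi_k(S^{j_{k+1}})\ge P_k-4^{-k-1}\ge P_n-4^{-n}.$$
Inserting the definition of $\Psi_{n+1}$ gives (3.10). □

**Lemma 3.5.** *There is a constant $c_0$, depending only on $\nu$, $\|x^0\|$ and the data in (A3), such that every state of every run satisfies*
$$t\|w\|\le c_0,\qquad\|z\|\le c_0,\qquad t\sqrt V\le c_0,$$
*and $F$ is evaluated only in the ball $\{x:\|x\|\le c_0\}$. Moreover, there are finitely many runs, and every stage of the last run is finite.*

*Proof.* The letter $c$ denotes constants with the stated dependence. In particular, they do not depend on $M$. Write $d=tw$.

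We have $\|z^0\|\le\|x^0\|+1$ and $\|w^0\|\le2$, so $\Psi_0(S^0)\ge-256-80/\nu$. By (3.10) with $n=0$, every state satisfies $\Psi_0(S)\ge\Psi_0(S^0)-1$. Together with (3.1), this gives
$$\tfrac34\|\xi(S)-z^0\|^2+\tfrac12\Gamma V\le2\|d\|^2+c.$$
Since $\Gamma\ge t^2$, we obtain

$$\|\xi(S)\|\le\sqrt{8/3}\,\|d\|+c,\qquad t\sqrt V\le2\|d\|+c.\tag{3.11}$$

As $z=\xi(S)-2d$, the three bounds will follow from $\|d\|\le c$.

From $2\|d\|\le\|\xi(S)\|+\|z\|$ and (3.11) we get $\|d\|\le3\|z\|+c$. Next, $\|\zeta\|\le1+\|w\|$, $\|x-y\|\le\|w\|$ and $\|w\|\le\|d\|/8$. Hence
$$\|z\|\le\min\{\|x\|,\|y\|\}+1+\tfrac14\|d\|,$$
and therefore

$$\|d\|\le12\min\{\|x\|,\|y\|\}+c.\tag{3.12}$$

This settles case (A3)(a), because $y\in\operatorname{dom}g$. It also settles case (A3)(b) when $\|x-x^\circ\|<2R$.

Suppose that (A3)(b) holds and $\|x-x^\circ\|\ge2R$. Put $\zeta^\circ=b^\circ/M$, $z^\circ=(x^\circ,\zeta^\circ)$ and $c_1=1+\|b^\circ\|$. For each $j$,
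$$\langle u_j+\zeta^\circ,x-x^\circ\rangle\ge-2c_1\|x-x_j\|.$$
If $\|x_j-x^\circ\|>R$, this follows from (A3)(b) at $x_j$. Otherwise it follows from $\|x-x^\circ\|\le2\|x-x_j\|$. Averaging over $j$ and using the monotonicity of $\partial g$, we find
$$\langle w,z-z^\circ\rangle=\langle u+\zeta^\circ,x-x^\circ\rangle+\langle\zeta-\zeta^\circ,y-x^\circ\rangle\ge-2c_1\sqrt V.$$
Thus $\|\xi(S)-z^\circ\|^2\ge4\|d\|^2-8c_1t\sqrt V$. By (3.11),
$$4\|d\|^2\le\tfrac83\|d\|^2+c(\|d\|+1),$$
so $\|d\|\le c$ in this case too.

Each anchor is a convex combination of $z^0$ and points $\xi^j$, so $\|a^k\|\le c$. Lemma 3.3 then gives $\|p\|\le c$ in every basic step, including a failing one. Every point at which $F$ is evaluated is a convex combination of $x^0$ and such points $p$. This proves the assertions about $c_0$.

By (A1), the values of $F$ on the ball of radius $c_0$ have norms at most some $M^*\ge1$. No step fails once $M\ge M^*$. Hence there are at most $2+\log_2M^*$ runs.

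Suppose that stage $k$ of the last run is infinite. By (3.3), $t\to\infty$, so the numbers $h$ have infinite sum. Once $t\ge2t_k$, we must have $\|e\|>1/(k+1)$ at every step. Lemma 3.3 then gives $W_{a^k}(S)\to\infty$. This contradicts $W_{a^k}(S)\le f(S)\le2c_0^2+8$. □

**Lemma 3.6.** *In the last run, the sequences $\{\xi^k\}$, $\{a^k\}$ and $\{z^k\}$ converge in norm.*

*Proof.* We first show by induction that each index $j_n$ is eventually independent of $k$. Let $n\ge0$ and suppose this holds for $j_1,\dots,j_n$. For large $k$, the function $\Psi_n$ is then fixed. By Lemma 3.5,
$$\bar P_n:=\sup_l\Psi_n(S^l)<\infty,$$
and $\max_{l\le k}\Psi_n(S^l)$ increases to $\bar P_n$.

The threshold defining $j_{n+1}$ is now nondecreasing in $k$. Since $j_{n+1}$ is the least index that meets it, $j_{n+1}$ is nondecreasing too. Choose $l$ with $\Psi_n(S^l)\ge\bar P_n-4^{-n-1}$. Then $j_{n+1}\le l$ for all large $k$. So $j_{n+1}$ is eventually constant, which completes the induction.

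Let $\omega_n$ be the eventual value of $\xi^{j_n}$. Apply (3.10) to $S=S^{k+1}$, use $\Psi_n(S^{k+1})\le\bar P_n$, and let $k\to\infty$. This gives
$$\limsup_{k\to\infty}\|\xi^{k+1}-\omega_{n+1}\|^2\le2^{3-n}.$$
Since $n$ is arbitrary, $\{\xi^k\}$ is a Cauchy sequence. As it is bounded, dominated convergence gives
$$a^k\to\frac34z^0+\sum_{n\ge1}2^{-n-2}\omega_n.$$
Finally,
$$z^{k+1}=2a^k-\xi^{k+1}+2\big(z^{k+1}-a^k+t_{k+1}w^{k+1}\big),$$
and the last term tends to zero by the stopping rule of Step 2. □

**Theorem 3.7.** *Let $\mathcal H$ be a real Hilbert space, let $g$ be proper, convex and lower semicontinuous, and assume (A1)–(A3). For any choices in (B3) and (B4), Algorithm 3.1 restarts only finitely often. Problem (1.1) has a solution pair $(x^*,u^*)$ such that, in the last run,*
$$x^k\to x^*,\qquad y^k\to x^*,\qquad Mu^k\to u^*$$
*in norm. If, in addition, $F$ is continuous at $x^*$ in the Hausdorff distance, then the elements*
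$$Pr_{F(x^k)}(Mu^k)\in F(x^k),\qquad Pr_{F(y^k)}(Mu^k)\in F(y^k)$$
*also converge in norm to $u^*$.*

*Proof.* By Lemmas 3.5 and 3.6, there is a last run, and in it $z^k=(x^k,\zeta^k)$ converges to some $(x^*,\zeta^*)$. Put $u^*=-M\zeta^*$. Since $t_k\to\infty$, Lemma 3.5 gives $w^k\to0$ and $V(S^k)\to0$. Hence $y^k\to x^*$ and $Mu^k\to u^*$. From $M\zeta^k\in\partial g(y^k)$ we obtain $-u^*\in\partial g(x^*)$.

It remains to prove that $u^*\in F(x^*)$. Fix a unit vector $\ell$ and $\varepsilon>0$. By upper hemicontinuity, there is $\delta>0$ such that
$$\sigma(x,\ell)\le\sigma(x^*,\ell)+\varepsilon\quad\text{whenever }\|x-x^*\|\le2\delta.$$
For large $k$ we have $\|x^k-x^*\|\le\delta$. The fraction of entries of $S^k$ with $\|x_j-x^k\|>\delta$ is at most $V(S^k)/\delta^2$. Therefore
$$\langle Mu^k,\ell\rangle\le\sigma(x^*,\ell)+\varepsilon+\big(M+|\sigma(x^*,\ell)|\big)\frac{V(S^k)}{\delta^2}.$$
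Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\langle u^*,\ell\rangle\le\sigma(x^*,\ell)$. Since $F(x^*)$ is closed and convex, the separation theorem yields $u^*\in F(x^*)$.

The last assertion follows from
$$\operatorname{dist}(Mu^k,F(x^k))\le\|Mu^k-u^*\|+\rho(F(x^*),F(x^k))$$
and the same inequality with $y^k$ in place of $x^k$. □

**Remark 3.8.** (i) Let $F$ be monotone and Lipschitz continuous, and let $\Omega\ne\emptyset$, as in [1]. By Lemma 2.1, $F$ is single-valued, so (A1)–(A3) hold and both parts of Theorem 3.7 apply. The set $\Omega$ is then closed and convex, and $Pr_\Omega(x^k)\to x^*$ by continuity of the projection. Thus Algorithm 3.1 has all the convergence properties asserted in [1, Theorem 3.6], in every Hilbert space and without an upper bound for $L$.

(ii) In Theorem 3.7, (A3) cannot be replaced by $\Omega\ne\emptyset$. Take $F\equiv[-1,1]$, $C=\mathbb R$ and $g=0$. The value $1$ may be selected at every step, whereas every solution pair has $u^*=0$.

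## 4. Rate of convergence

For $y\in\operatorname{dom}g$, consider the restricted dual gap function

$$\operatorname{Gap}(y)=\sup\Big\{\min_{v\in F(\bar x)}\langle v,y-\bar x\rangle+g(y)-g(\bar x):\ \bar x\in\operatorname{dom}g,\ \|\bar x-y\|\le1\Big\}.$$

For single-valued $F$, the expression under the supremum is the one estimated in [1, Section 4]. The choice $\bar x=y$ shows that $\operatorname{Gap}(y)\ge0$. The next lemma follows from Minty's classical argument.

**Lemma 4.1.** *Under (A1) and (A2), a point $y\in\operatorname{dom}g$ belongs to $\Omega$ if and only if $\operatorname{Gap}(y)=0$.*

*Proof.* Let $(y,u^*)$ be a solution pair and $\bar x\in\operatorname{dom}g$. By (A2), some $v\in F(\bar x)$ satisfies
$$\langle v,\bar x-y\rangle\ge\langle u^*,\bar x-y\rangle\ge g(y)-g(\bar x).$$
So the gap is zero.

Conversely, let $\operatorname{Gap}(y)=0$ and $\bar x\in\operatorname{dom}g$, and put $x_\tau=y+\tau(\bar x-y)$. For small $\tau>0$,
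$$\tau\,\sigma(x_\tau,\bar x-y)\ge g(y)-g(x_\tau)\ge\tau\big(g(y)-g(\bar x)\big).$$
Divide by $\tau$ and let $\tau\to0$. Upper hemicontinuity gives
$$\sigma(y,\bar x-y)+g(\bar x)-g(y)\ge0.$$
Apply Lemma 2.3 with the weakly compact convex set $X=F(y)$ and $Y=\operatorname{dom}g$. It provides $u^*\in F(y)$ such that $(y,u^*)$ satisfies (1.1). □

**Theorem 4.2.** *Assume (A1)–(A3). Consider the states produced up to the $N$-th basic step of Algorithm 3.1, with the steps of all runs counted. Let $\hat y^N$ be the point $y$ of a state with the largest level. Then*
$$\operatorname{Gap}(\hat y^N)\le c\,N^{-1/(6+3\nu)},\qquad N\ge1.$$
*The constant $c$ depends only on $\nu$, $\|x^0\|$, the initial value of $M$, the data in (A3), and a bound for $F$ on the ball of radius $2c_0+1$ about the origin, where $c_0$ is given by Lemma 3.5.*

*Proof.* By the proof of Lemma 3.5, $M$ never exceeds the larger of its initial value and $2M^*$. Take any state, and any $\bar x\in\operatorname{dom}g$ with $\|\bar x-y\|\le1$. Then $\|\bar x\|\le2c_0+1$. By (A2), there are $v_j\in F(\bar x)$ with $\langle v_j-Mu_j,\bar x-x_j\rangle\ge0$. Hence
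$$\langle v_j-Mu_j,y-\bar x\rangle\le\langle v_j-Mu_j,y-x_j\rangle\le c\|y-x_j\|.$$
The mean $\bar v$ of the $v_j$ belongs to $F(\bar x)$. Also $g(y)-g(\bar x)\le M\langle\zeta,y-\bar x\rangle$. Therefore
$$\langle\bar v,y-\bar x\rangle+g(y)-g(\bar x)\le M\|u+\zeta\|+c\big(\|y-x\|+\sqrt V\big).$$
By Lemma 3.5, after enlarging $c$, every state satisfies

$$\operatorname{Gap}(y)\le c/t.\tag{4.1}$$

Let $T$ be the largest level reached within the first $N$ steps, and put $\theta=6+3\nu$, so that $\Gamma^3=t^\theta$. By (3.3), a stage that ends at level $t_k$ has at most $\frac83t_k^\theta$ steps. Since $t_{k+1}\ge2t_k$, the completed stages of one run have at most $3T^\theta$ steps in total. An unfinished or failed stage adds at most $\frac83T^\theta+1$ steps. There are at most $2+\log_2M^*$ runs, so
$$N\le6(2+\log_2M^*)\,T^\theta.$$
Combining this with (4.1) at level $T$ proves the theorem. □

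We do not claim that this exponent is optimal. On monotone problems, methods designed for that case have better rates, and they do not need a table whose size grows like $t^{4+2\nu}$. Theorem 4.2 shows that the wider class (A1)–(A3) still admits a polynomial bound, independent of the dimension, together with the norm convergence of Theorem 3.7.
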